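\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\twiddle}{\mathrel|\joinrel\sim}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\KB}{\mathcal{K}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Nec}[1]{\A^{\Box}_{#1}}
\newcommand{\Pos}[1]{\A^{\Diamond}_{#1}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\states}[1]{\llbracket #1\rrbracket}
\newcommand{\rl}[1]{\textup{\textbf{#1}}}

\title{A Short Proof of the Representation Theorem for\\
Defeasible Restricted Standpoint Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

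\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the representation
theorem of Leisegang, Meyer and Rudolph for Defeasible Restricted Standpoint
Logic (DRSL), which places standpoint modalities over the conditionals of
Kraus, Lehmann and Magidor (KLM). The theorem says that, over a finite
vocabulary and with conjunctions read as sets of conjuncts, the satisfiable
sets closed under their postulates are exactly the theories of standpoint
structures built from non-empty, smooth preferential interpretations. As
precisifications of a standpoint, we take all suitably closed sets of formulas
that lie between its necessary and its possible beliefs. One induction on
derivations shows that there are enough of these, and one induction on formulas
finishes the argument. We use no normal forms, maximal chains or compactness,
and we prove the propositional representation result instead of quoting it. The
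structure obtained is finite, and the same proof covers unsatisfiable sets once
empty interpretations are allowed.
\end{abstract}

\section{Introduction}

\emph{Standpoint logics}, due to G\'omez \'Alvarez and Rudolph \cite{GR21}, are
modal logics in which the commitments of several disagreeing parties can be
recorded together. The formula $\Box_s\phi$ says that $\phi$ holds on every way
of making the standpoint $s$ precise, and $\Diamond_s\phi$ says that it holds
on at least one. Defeasible Restricted Standpoint Logic (DRSL) \cite{LMR24}
allows these commitments to be conditionals $\alpha\twiddle\beta$ (``if
$\alpha$, then normally $\beta$'') in the sense of Kraus, Lehmann and Magidor
(KLM) \cite{KLM90}. The next example shows how the two modalities interact.

\begin{example}
The staff $s$ of a clinic agree that a fever normally signals an infection, but
are divided on whether it should normally be treated:
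\[
\Box_s(\mathit{fever}\twiddle\mathit{infection}),\qquad
\Diamond_s(\mathit{fever}\twiddle\mathit{treat}),\qquad
\Diamond_s(\mathit{fever}\twiddle\neg\mathit{treat}).
\]
Either opinion may be combined with the shared belief, so
$\Diamond_s(\mathit{fever}\twiddle\mathit{infection}\wedge\mathit{treat})$
follows. The two opinions may not be combined with each other, and
$\Diamond_s(\mathit{fever}\twiddle\bot)$ does not follow.
\end{example}

A structure that satisfies exactly a given set of formulas must therefore
combine each possibility with all necessary beliefs, while keeping unrelated
possibilities apart. Leisegang, Meyer and Rudolph \cite[Theorem~2]{LMR26} prove
that, over a finite vocabulary, such a structure exists for every satisfiable
set closed under a list of postulates. They first reduce formulas to a normal
form. They then form infinite chains of conjunctions under each diamond, select
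the maximal unions of these chains, and prove the unions closed and, by
compactness, satisfiable. Finally they apply the representation theorem of KLM
and verify the resulting structure in ten cases.

Our contribution is a simpler proof, based on two observations. First, a
precisification need not be maximal: any closed set lying between the necessary
and the possible beliefs of a standpoint will do. Second, if these sets may
contain modal formulas, then they all contain the same ones, so nested
modalities need no normal form. We also prove the finite case of the KLM theorem
directly, so that no outside result is used. We keep the language and the
postulates of \cite{LMR26}, and make explicit two conditions without which the
right-to-left half of the theorem fails: interpretations are smooth, and they
are non-empty when satisfiability is asserted. Section~\ref{sec:prelims} treats
the propositional case. Section~\ref{sec:drsl} presents DRSL and the
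representation theorem, and Section~\ref{sec:entailment} draws the consequence
for entailment. Section~\ref{sec:related} discusses earlier work and concludes.
Full proofs are in the appendix.

\section{Preliminaries}\label{sec:prelims}

In this section, we recall propositional defeasible reasoning. Fix a finite set
$\mathcal{P}$ of atoms and let $U=2^{\mathcal{P}}$ be the set of valuations. The
letters $\alpha,\beta,\gamma$ denote Boolean formulas over $\mathcal{P}$. A
\emph{conditional} is an expression $\alpha\twiddle\beta$. Following
\cite{LMR26}, a Boolean formula $\alpha$ written in place of a conditional
abbreviates $\neg\alpha\twiddle\bot$.

\begin{definition}[\cite{KLM90}]\label{def:interpretation}
A \emph{preferential interpretation} $\I=(W,l,<)$ consists of a possibly empty
set $W$ of states, a labelling $l:W\to U$, and a strict partial order $<$ on $W$
that is \emph{smooth}: for every $\alpha$, each element of
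$\states{\alpha}=\{w\in W\mid l(w)\Vdash\alpha\}$ is equal to or above a minimal
element of $\states{\alpha}$. We write $\I\Vdash\alpha\twiddle\beta$ if
$\min\states{\alpha}\subseteq\states{\beta}$.
\end{definition}

Every strict partial order on a finite set is smooth.\footnote{The wording of
\cite[Definition~2]{LMR26}, which is attributed there to \cite{KLM90}, asks only
for the existence of minimal elements. We use the condition of \cite{KLM90},
since \rl{CM} is otherwise unsound. Take states $a$ and $b$ labelled $\{p,q\}$
and $\{p\}$, and states $c,d_1,d_2,\dots$ labelled $\emptyset$, ordered by $a<c$
and $\dots<d_2<d_1<b$. Every non-empty $\states{\alpha}$ has a minimal element,
and $\top\twiddle p$ and $\top\twiddle q$ hold, but $\top\wedge p\twiddle q$
fails. The interpretations we construct are finite, so they meet both
conditions.} We call a set of conditionals \emph{KLM-closed} if it contains the
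axioms of Figure~\ref{fig:local} and is closed under the six \emph{local rules}
listed there.

\begin{figure}[ht]
\small
\[\text{Axioms:}\quad\text{every Boolean tautology,}\qquad
(\rl{Ref})\ \ \alpha\twiddle\alpha\]
\[
(\rl{MP})\ \frac{\alpha\to\beta,\ \ \alpha}{\beta}\qquad
(\rl{LLE})\ \frac{\alpha\leftrightarrow\beta,\ \ \alpha\twiddle\gamma}
{\beta\twiddle\gamma}\qquad
(\rl{RW})\ \frac{\alpha\to\beta,\ \ \gamma\twiddle\alpha}{\gamma\twiddle\beta}
\]
\[
(\rl{And})\ \frac{\alpha\twiddle\beta,\ \ \alpha\twiddle\gamma}
{\alpha\twiddle\beta\wedge\gamma}\qquad
(\rl{Or})\ \frac{\alpha\twiddle\gamma,\ \ \beta\twiddle\gamma}
{\alpha\vee\beta\twiddle\gamma}\qquad
(\rl{CM})\ \frac{\alpha\twiddle\beta,\ \ \alpha\twiddle\gamma}
{\alpha\wedge\beta\twiddle\gamma}
\]
\caption{Axioms and Local Rules}\label{fig:local}
\end{figure}

The following is the representation theorem of KLM for finitely many atoms. Its
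proof takes as states the pairs $(u,X)$ in which $u$ is a normal member of a set
$X$ of valuations.

\begin{lemma}[\cite{KLM90}]\label{lem:klm}
A set $\C$ of conditionals is KLM-closed iff it is the set of conditionals true
in some preferential interpretation. This interpretation can be chosen finite.
\end{lemma}

\section{Representing Defeasible Beliefs of Standpoints}\label{sec:drsl}

In this section, we recall the syntax, semantics and postulates of DRSL from
\cite{LMR24,LMR26}, and then construct the representing structure. Fix a finite
set $\mathcal{S}$ of standpoint symbols, in which we include the universal
standpoint $*$.

\begin{definition}
The set $\F$ is generated by the grammar
\[\phi::=\alpha\twiddle\beta\mid\phi\wedge\phi\mid\Box_s\phi\mid\Diamond_s\phi
\qquad(s\in\mathcal{S}).\]
The language $\Lang$ of DRSL consists of $\F$ and the \emph{sharpenings}
$s\preceq t$ with $s,t\in\mathcal{S}$. Formulas of the form $\Box_s\phi$ or
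$\Diamond_s\phi$ are called \emph{modal}.
\end{definition}

Every member of $\F$ is a conjunction of one or more conditionals and modal
formulas, which we call its \emph{conjuncts}. As in \cite{LMR26}, where
conjunctions are formed from finite sets, we identify formulas with the same set
of conjuncts.

\begin{definition}
A \emph{preferential standpoint structure} $M=(\Pi,\sigma,\tau)$ consists of a
set $\Pi$ of \emph{precisifications}, non-empty subsets $\sigma(s)\subseteq\Pi$
for $s\in\mathcal{S}$ with $\sigma(*)=\Pi$, and a preferential interpretation
$\tau(\pi)$ for each $\pi\in\Pi$. Satisfaction is given by:
\begin{itemize}\setlength{\itemsep}{0pt}
\item $M,\pi\Vdash\alpha\twiddle\beta$ iff $\tau(\pi)\Vdash\alpha\twiddle\beta$;
\item $M,\pi\Vdash\phi\wedge\psi$ iff $M,\pi\Vdash\phi$ and $M,\pi\Vdash\psi$;
\item $M,\pi\Vdash\Box_s\phi$ iff $M,\pi'\Vdash\phi$ for every $\pi'\in\sigma(s)$;
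\item $M,\pi\Vdash\Diamond_s\phi$ iff $M,\pi'\Vdash\phi$ for some $\pi'\in\sigma(s)$;
\item $M,\pi\Vdash s\preceq t$ iff $\sigma(s)\subseteq\sigma(t)$.
\end{itemize}
The \emph{theory} $\Th(M)$ is the set of members of $\Lang$ true at every
$\pi\in\Pi$. We call $M$ \emph{proper} if every $\tau(\pi)$ has a state, and
\emph{finite} if $\Pi$ and every $\tau(\pi)$ are finite. A set
$\A\subseteq\Lang$ is \emph{satisfiable} if $\A\subseteq\Th(M)$ for some proper
$M$.
\end{definition}

The postulates of \cite{LMR26} are collected in Figure~\ref{fig:postulates}. We
write twelve of them as two schemes, since each local rule has one version under
a box and one under a diamond. The two versions of \rl{MP} are called \rl{K.a}
and \rl{K.c} in \cite{LMR26}.\footnote{It makes no difference if $\Gamma$ is
confined to conjunctions of conditionals. Modal conjuncts can be split off by
\rl{$\Diamond$-Dist}, boxed by \rl{4$'$} or \rl{5$'$} and \rl{RN}, and restored
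by \rl{K.b} after the rule has been applied.}

\begin{figure}[ht]
\small
\[
(\rl{RN})\ \frac{\phi}{\Box_s\phi}\qquad
(\rl{T$^*$})\ \frac{\Box_*\phi}{\phi}\qquad
(\rl{D})\ \frac{\Box_s\phi}{\Diamond_s\phi}\qquad
(\rl{4$'$})\ \frac{\Diamond_t\Diamond_s\phi}{\Diamond_s\phi}\qquad
(\rl{5$'$})\ \frac{\Diamond_t\Box_s\phi}{\Box_s\phi}
\]
\[
(\rl{K.b})\ \frac{\Box_s\phi,\ \ \Diamond_s\psi}{\Diamond_s(\phi\wedge\psi)}\qquad
(\rl{P.a})\ \frac{s\preceq t,\ \ \Box_t\phi}{\Box_s\phi}\qquad
(\rl{P.b})\ \frac{s\preceq t,\ \ \Diamond_s\phi}{\Diamond_t\phi}
\]
\[
(\rl{$\Box$-Dist.a})\ \frac{\Box_s(\phi\wedge\psi)}{\Box_s\phi\wedge\Box_s\psi}\qquad
(\rl{$\Box$-Dist.b})\ \frac{\Box_s\phi\wedge\Box_s\psi}{\Box_s(\phi\wedge\psi)}\qquad
(\rl{$\Diamond$-Dist})\ \frac{\Diamond_s(\phi\wedge\psi)}
{\Diamond_s\phi\wedge\Diamond_s\psi}
\]
\[
(\rl{$\preceq$-Refl})\ \frac{}{s\preceq s}\qquad
(\rl{$*$-Top})\ \frac{}{s\preceq *}\qquad
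(\rl{$\preceq$-Trans})\ \frac{s\preceq t,\ \ t\preceq u}{s\preceq u}\qquad
(\rl{Ref})\ \frac{}{\alpha\twiddle\alpha}
\]
\[
(\rl{R.a})\ \frac{\Box_s\chi_1,\ \ \Box_s\chi_2}{\Box_s\chi}\qquad\qquad
(\rl{R.b})\ \frac{\Diamond_s(\chi_1\wedge\chi_2\wedge\Gamma)}
{\Diamond_s(\chi\wedge\chi_1\wedge\chi_2\wedge\Gamma)}
\]
\caption{Postulates for DRSL. Here $\phi,\psi,\Gamma\in\F$, and \rl{R} is any
local rule, with premises $\chi_1,\chi_2$ and conclusion $\chi$.}
\label{fig:postulates}
\end{figure}

\begin{definition}
A set $\A\subseteq\Lang$ is \emph{preferentially closed} if it is closed under
the postulates of Figure~\ref{fig:postulates} and under classical propositional
logic. The latter means that it contains the Boolean tautologies and is closed
under \rl{MP} and under introduction and elimination of $\wedge$ on $\F$.
\end{definition}

It is useful to name the closure properties of a single precisification.

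\begin{definition}
A \emph{local theory} is a set $\T\subseteq\F$ whose conditionals form a
KLM-closed set, and such that $\phi\wedge\psi\in\T$ iff $\phi,\psi\in\T$.
\end{definition}

The formulas of $\F$ true at a precisification form a local theory, and this
accounts for most of soundness.

\begin{lemma}\label{lem:sound}
$\Th(M)$ is preferentially closed for every preferential standpoint structure
$M$.
\end{lemma}

We turn to completeness, and fix a preferentially closed set $\A$. In any
structure with theory $\A$, a precisification of $s$ satisfies everything that
$\A$ declares necessary for $s$, and only what $\A$ declares possible for $s$.
We turn this constraint into a definition.

\begin{definition}
For $s\in\mathcal{S}$, let
\[\Nec{s}=\{\phi\in\F\mid\Box_s\phi\in\A\},\qquad
\Pos{s}=\{\phi\in\F\mid\Diamond_s\phi\in\A\}.\]
An \emph{$s$-theory} is a local theory $\T$ with
$\Nec{s}\subseteq\T\subseteq\Pos{s}$.
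\end{definition}

The next lemma says that there are enough $s$-theories. For its second part, it
suffices to close $\Nec{s}\cup\{\phi\}$ under the local rules and the rules for
$\wedge$, because each derivation can be repeated step by step under the diamond
of $\Diamond_s\phi$.

\begin{lemma}\label{lem:witness}
Let $\A$ be preferentially closed and $s\in\mathcal{S}$. Then
\textup{(1)}~$\Nec{s}$ is an $s$-theory, and \textup{(2)}~every
$\phi\in\Pos{s}$ belongs to an $s$-theory.
\end{lemma}

\begin{definition}\label{def:canonical}
The structure $M_\A=(\Pi,\sigma,\tau)$ is given as follows.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item $\Pi=\{(t,\T)\mid t\in\mathcal{S}\text{ and }\T\text{ is a $t$-theory}\}$.
\item $\sigma(s)=\{(t,\T)\in\Pi\mid t\preceq s\in\A\}$.
\item $\tau(t,\T)$ is a finite interpretation, given by Lemma~\ref{lem:klm},
that satisfies exactly the conditionals in $\T$.
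\end{enumerate}
\end{definition}

This is a preferential standpoint structure: $(s,\Nec{s})\in\sigma(s)$ by
Lemma~\ref{lem:witness}(1) and \rl{$\preceq$-Refl}, and $\sigma(*)=\Pi$ by
\rl{$*$-Top}. Each of its precisifications satisfies precisely its own members.

\begin{lemma}\label{lem:truth}
Let $\A$ be preferentially closed. For all $(t,\T)\in\Pi$ and $\phi\in\F$, we
have $M_\A,(t,\T)\Vdash\phi$ iff $\phi\in\T$.
\end{lemma}

This yields the representation theorem.

\begin{theorem}\label{thm:main}
Let $\mathcal{P}$ and $\mathcal{S}$ be finite and let $\A\subseteq\Lang$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item $\A$ is preferentially closed iff $\A=\Th(M)$ for some preferential
standpoint structure $M$.
\item $\A$ is satisfiable and preferentially closed iff $\A=\Th(M)$ for some
proper preferential standpoint structure $M$.
\end{enumerate}
In both cases $M$ can be chosen finite.
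\end{theorem}

Part~2 is Theorem~2 of \cite{LMR26}. The statement printed there does not repeat
the non-emptiness requirement from the definition of satisfiability, but it has
to be understood: a structure with an empty interpretation satisfies
$\Diamond_*\bot$, so its theory is not satisfiable. Part~1 describes exactly
what happens without that requirement. Note also that part~2 remains true if
classical closure is taken to include further rules that are sound for proper
structures.

\section{Entailment}\label{sec:entailment}

In this section, we record the consequence for preferential entailment. For
$\KB\subseteq\Lang$ and $\phi\in\Lang$, write $\KB\vDash_P\phi$ if
$\phi\in\Th(M)$ for every preferential standpoint structure $M$ with
$\KB\subseteq\Th(M)$. Let $C(\KB)$ be the least preferentially closed superset
of $\KB$. We recover \cite[Corollary~1]{LMR26}, with no separate argument for
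unsatisfiable $\KB$.

\begin{corollary}\label{cor:entailment}
Over a finite vocabulary, $\KB\vDash_P\phi$ iff $\phi\in C(\KB)$.
\end{corollary}

\section{Related Work and Conclusions}\label{sec:related}

DRSL was introduced by Leisegang et al.\ \cite{LMR24}. The postulates and the
representation theorem come from \cite{LMR26}, which contains the only earlier
proof known to us. We retain three ideas from that paper: collecting the
necessary beliefs of each standpoint, accumulating conjuncts under a diamond,
and defining $\sigma$ from the sharpenings in $\A$. Adding a single possibility
to the necessary beliefs is also a device of \cite{LMR24,LMR26}, where it is
applied to knowledge bases in order to compute entailment. What changes here is
the choice of precisifications. With $s$-theories, the normal forms of
\cite[Lemmas~2 and~3]{LMR26}, the chains and maximal unions of
\cite[Definitions~10 and~11]{LMR26} and the compactness argument of
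\cite[Lemma~5]{LMR26} all become unnecessary. Lemma~\ref{lem:truth} follows the
usual pattern for canonical models in modal logic \cite{BRV01}.

We claim no novelty for Lemma~\ref{lem:klm}. Its proof adapts the construction
of Kraus et al.\ \cite{KLM90}, whose states pair a valuation with a formula for
which it is normal. We compare the second components by inclusion, and
finiteness makes smoothness automatic. The conditions on the function $f$ in
that proof are familiar from the theory of choice functions \cite{AM81}. Their
connection with preferential reasoning is developed by Schlechta \cite{Sch00},
Lehmann \cite{Leh01}, and Marti and Pinosio \cite{MP20}.

In this paper, we obtained the representation theorem for DRSL from an induction
on derivations, an induction on formulas and an explicit finite order. The two
inductions never use the particular form of the local rules, which matters only
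in Lemma~\ref{lem:klm}.

\section*{Declaration on Generative AI}
This paper, including its proofs, was written by a generative AI system.

\begin{thebibliography}{9}
\bibitem{GR21} L.~G\'omez \'Alvarez, S.~Rudolph, Standpoint logic:
Multi-perspective knowledge representation, in: Proceedings of FOIS 2021, IOS
Press, 2021, pp.~3--17.
\bibitem{LMR24} N.~Leisegang, T.~Meyer, S.~Rudolph, Towards propositional
KLM-style defeasible standpoint logics, in: Proceedings of SACAIR 2024, CCIS
2326, Springer, 2024, pp.~459--475. arXiv:2410.04245.
\bibitem{KLM90} S.~Kraus, D.~Lehmann, M.~Magidor, Nonmonotonic reasoning,
preferential models and cumulative logics, Artificial Intelligence 44 (1990)
167--207.
\bibitem{LMR26} N.~Leisegang, T.~Meyer, S.~Rudolph, Standpoint logics with
defeasible beliefs, 2026. arXiv:2606.08503.
\bibitem{BRV01} P.~Blackburn, M.~de Rijke, Y.~Venema, Modal Logic, Cambridge
University Press, 2001.
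\bibitem{AM81} M.~A. Aizerman, A.~V. Malishevski, General theory of best
variants choice: Some aspects, IEEE Transactions on Automatic Control 26 (1981)
1030--1040.
\bibitem{Sch00} K.~Schlechta, New techniques and completeness results for
preferential structures, Journal of Symbolic Logic 65 (2000) 719--746.
\bibitem{Leh01} D.~Lehmann, Nonmonotonic logics and semantics, Journal of Logic
and Computation 11 (2001) 229--256. arXiv:cs/0202018.
\bibitem{MP20} J.~Marti, R.~Pinosio, A discrete duality between nonmonotonic
consequence relations and convex geometries, Order 37 (2020) 151--171.
\end{thebibliography}

\appendix

\section{Proofs of Results in Section \ref{sec:prelims}}

\noindent\textbf{Lemma \ref{lem:klm}.} \textit{A set $\C$ of conditionals is
KLM-closed iff it is the set of conditionals true in some preferential
interpretation. This interpretation can be chosen finite.}

\begin{proof}
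$\Leftarrow$: By smoothness, $\min\states{\neg\alpha}$ is empty only if
$\states{\neg\alpha}$ is. So $\I\Vdash\alpha$ iff every state satisfies
$\alpha$, which gives the tautologies, \rl{MP}, \rl{LLE} and \rl{RW}. Both
\rl{Ref} and \rl{And} are immediate, and \rl{Or} holds because
$\min\states{\alpha\vee\beta}\subseteq\min\states{\alpha}\cup\min\states{\beta}$.
For \rl{CM}, let $\I\Vdash\alpha\twiddle\beta$ and
$w\in\min\states{\alpha\wedge\beta}$. Choose $w'\in\min\states{\alpha}$ equal to
or below $w$. Then $w'\in\states{\alpha\wedge\beta}$, so $w'=w$. Hence
$\min\states{\alpha\wedge\beta}\subseteq\min\states{\alpha}$, and \rl{CM}
follows.

$\Rightarrow$: As $\C$ contains the tautologies, \rl{LLE} and \rl{RW} show that
membership of $\alpha\twiddle\beta$ in $\C$ depends only on the sets of
valuations satisfying $\alpha$ and $\beta$. Every subset of the finite set $U$
is definable, so we may regard $\C$ as a relation $X\twiddle Y$ between subsets
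of $U$. Let $f(X)=\bigcap\{Y\mid X\twiddle Y\}$. By \rl{Ref}, \rl{And} and
\rl{RW},
\begin{equation}\label{eq:f}
f(X)\subseteq X,\qquad\text{and}\qquad X\twiddle Y\ \text{ iff }\ f(X)\subseteq Y.
\end{equation}
Applying \rl{Or} with consequent $f(X)\cup f(Y)$, and \rl{CM} to $Y\twiddle X$
and $Y\twiddle f(Y)$, we obtain
\begin{gather}
f(X\cup Y)\subseteq f(X)\cup f(Y),\label{eq:or}\\
f(Y)\subseteq X\subseteq Y\ \text{ implies }\ f(X)\subseteq f(Y).\label{eq:cm}
\end{gather}
Define $W=\{(u,X)\mid X\subseteq U,\ u\in f(X)\}$, put $l(u,X)=u$, and let
\[(v,Y)<(u,X)\quad\text{iff}\quad X\subseteq Y\text{ and }v\notin X.\]
This relation is irreflexive because $f(X)\subseteq X$. It is transitive because
$(w,Z)<(v,Y)<(u,X)$ gives $X\subseteq Y\subseteq Z$ and $w\notin Y$. It is
smooth because $W$ is finite. By \eqref{eq:f}, it remains to show for each
$Z\subseteq U$ that the labels of the minimal elements of $l^{-1}(Z)$ are
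exactly the members of $f(Z)$.

If $u\in f(Z)$, then $(u,Z)$ is minimal in $l^{-1}(Z)$, since all states below
it have labels outside $Z$. Conversely, let $(u,X)$ be minimal in $l^{-1}(Z)$
and put $Y=X\cup Z$. Any $v\in f(Y)\setminus X$ would lie in $Z$ and give
$(v,Y)<(u,X)$. Hence $f(Y)\subseteq X\subseteq Y$, and \eqref{eq:cm} and
\eqref{eq:or} yield
\[u\in f(X)\subseteq f(Y)\subseteq f(Z)\cup f(X\setminus Z).\]
Since $u\in Z$ and $f(X\setminus Z)\subseteq X\setminus Z$, we conclude that
$u\in f(Z)$.
\end{proof}

\section{Proofs of Results in Section \ref{sec:drsl}}

\noindent\textbf{Lemma \ref{lem:sound}.} \textit{$\Th(M)$ is preferentially
closed for every preferential standpoint structure $M$.}

\begin{proof}
By Lemma~\ref{lem:klm}, the formulas of $\F$ true at any one precisification
form a local theory. Using this at every $\pi\in\Pi$ gives classical closure and
\rl{Ref}. Using it at every $\pi\in\sigma(s)$ gives \rl{R.a} and both
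\rl{$\Box$-Dist} rules, and using it at a witness for the diamond gives \rl{R.b}
and \rl{$\Diamond$-Dist}. For \rl{K.b}, a witness for $\Diamond_s\psi$ lies in
$\sigma(s)$ and so satisfies $\phi$. Rules \rl{4$'$} and \rl{5$'$} hold because
the truth of a modal formula does not depend on the precisification. The
remaining rules follow from
$\emptyset\neq\sigma(s)\subseteq\sigma(*)=\Pi$ and the reading of $\preceq$ as
inclusion.
\end{proof}

\noindent\textbf{Lemma \ref{lem:witness}.} \textit{Let $\A$ be preferentially
closed and $s\in\mathcal{S}$. Then \textup{(1)}~$\Nec{s}$ is an $s$-theory, and
\textup{(2)}~every $\phi\in\Pos{s}$ belongs to an $s$-theory.}

\begin{proof}
(1) The set $\Nec{s}$ contains the axioms by \rl{RN}, is closed under the local
rules by \rl{R.a}, and satisfies the condition on conjunctions by the
\rl{$\Box$-Dist} rules. It is contained in $\Pos{s}$ by \rl{D}.

(2) Let $\T$ be the set of formulas derivable from $\Nec{s}\cup\{\phi\}$ by the
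local rules and by introduction and elimination of $\wedge$. By (1) it contains
the axioms, so it is a local theory, and we need only show that
$\T\subseteq\Pos{s}$. Given a derivation $\chi_1,\dots,\chi_n$, put
$\Gamma_0=\phi$ and $\Gamma_k=\chi_k\wedge\Gamma_{k-1}$. We show by induction
that $\Gamma_k\in\Pos{s}$. This holds for $k=0$ by assumption, and there are
three cases for the step.
\begin{itemize}\setlength{\itemsep}{0pt}
\item If $\chi_k\in\Nec{s}$, apply \rl{K.b}.
\item If $\chi_k$ is $\phi$ or comes from a rule for $\wedge$, then $\Gamma_k$
has the same conjuncts as $\Gamma_{k-1}$.
\item If $\chi_k$ comes from earlier $\chi_i,\chi_j$ by a local rule \rl{R},
then $\chi_i\wedge\chi_j\wedge\Gamma_{k-1}$ has the same conjuncts as
$\Gamma_{k-1}$. So \rl{R.b} puts
$\chi_k\wedge\chi_i\wedge\chi_j\wedge\Gamma_{k-1}$, which is $\Gamma_k$, in
$\Pos{s}$.
\end{itemize}
Finally, \rl{$\Diamond$-Dist} applied to $\Diamond_s\Gamma_n$ gives
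$\chi_n\in\Pos{s}$.
\end{proof}

\noindent\textbf{Lemma \ref{lem:truth}.} \textit{Let $\A$ be preferentially
closed. For all $(t,\T)\in\Pi$ and $\phi\in\F$, we have
$M_\A,(t,\T)\Vdash\phi$ iff $\phi\in\T$.}

\begin{proof}
We first note that, for every modal formula $\mu$ and every $(t,\T)\in\Pi$,
\begin{equation}\label{eq:modal}
\mu\in\T\quad\text{iff}\quad\mu\in\A.
\end{equation}
Indeed, if $\mu\in\A$, then $\mu\in\Nec{t}\subseteq\T$ by \rl{RN}. If
$\mu\in\T\subseteq\Pos{t}$, then $\mu\in\A$ by \rl{4$'$} or \rl{5$'$}.

Now use induction on $\phi$, for all precisifications at once. The claim holds
for conditionals by the choice of $\tau$, and passes to conjunctions because
$\T$ is a local theory. For modal formulas, \eqref{eq:modal} and the induction
hypothesis reduce it to the following two equivalences.
\begin{itemize}
\item \emph{$\Box_s\psi\in\A$ iff $\psi\in\T'$ for every
$(t',\T')\in\sigma(s)$.} From left to right, \rl{P.a} gives
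$\psi\in\Nec{t'}\subseteq\T'$. From right to left, take $(t',\T')=(s,\Nec{s})$.
\item \emph{$\Diamond_s\psi\in\A$ iff $\psi\in\T'$ for some
$(t',\T')\in\sigma(s)$.} From left to right, take $t'=s$ and use
Lemma~\ref{lem:witness}(2). From right to left, $\psi\in\T'\subseteq\Pos{t'}$,
and \rl{P.b} applies.\qedhere
\end{itemize}
\end{proof}

\noindent\textbf{Theorem \ref{thm:main}.} \textit{Let $\mathcal{P}$ and
$\mathcal{S}$ be finite and let $\A\subseteq\Lang$. \textup{(1)}~$\A$ is
preferentially closed iff $\A=\Th(M)$ for some preferential standpoint structure
$M$. \textup{(2)}~$\A$ is satisfiable and preferentially closed iff $\A=\Th(M)$
for some proper such $M$. In both cases $M$ can be chosen finite.}

\begin{proof}
(1) One direction is Lemma~\ref{lem:sound}. For the other, let $\A$ be
preferentially closed. We show that $\A=\Th(M_\A)$.

Let $\phi\in\F$. If $\phi\in\A$, then by \rl{RN} it belongs to every $t$-theory
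for every $t$, so $\phi\in\Th(M_\A)$ by Lemma~\ref{lem:truth}. If
$\phi\in\Th(M_\A)$, then the same lemma at $(*,\Nec{*})$ gives
$\Box_*\phi\in\A$, so $\phi\in\A$ by \rl{T$^*$}.

If $s\preceq t\in\A$, then $\sigma(s)\subseteq\sigma(t)$ by
\rl{$\preceq$-Trans}. If $\sigma(s)\subseteq\sigma(t)$, then
$(s,\Nec{s})\in\sigma(t)$, which means that $s\preceq t\in\A$.

(2) A structure is proper iff it does not satisfy $\Diamond_*\bot$. If $\A$ is
satisfiable and preferentially closed, then
$\Diamond_*\bot\notin\A=\Th(M_\A)$, so $M_\A$ is proper. Conversely, the theory
of a proper structure is satisfiable by definition and closed by
Lemma~\ref{lem:sound}.

It remains to see that $\Pi$ is finite. By \eqref{eq:modal} and the condition on
conjunctions, a $t$-theory is determined by its conditionals. By \eqref{eq:f},
these are determined by a function $f:2^U\to2^U$, and there are finitely many
such functions and finitely many $t$.
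\end{proof}

\section{Proofs of Results in Section \ref{sec:entailment}}

\noindent\textbf{Corollary \ref{cor:entailment}.} \textit{Over a finite
vocabulary, $\KB\vDash_P\phi$ iff $\phi\in C(\KB)$.}

\begin{proof}
By Theorem~\ref{thm:main}(1), the theories $\Th(M)$ containing $\KB$ are exactly
the preferentially closed sets containing $\KB$. Their intersection is $C(\KB)$.
\end{proof}

\end{document}
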